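\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{step}{Step}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{algorithm}{Algorithm}

\newcommand{\Ep}{\mathrm{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mZ}{\mathcal{Z}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}

\title{\bf A Direct Approach to the Limit Theory of Distribution Regression with Censored Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the functional central limit theorem of Fern\'andez-Val and Hong for their three-step estimator of selection sorting. Each step fits cell probabilities that add up to one, even at parameter values where some of them are negative. This identity and one elementary inequality give uniform consistency, and one Taylor expansion then gives the limit. The proof needs no derivatives in the thresholds, no Hadamard differentiability and no functional delta method. The same expansion validates the multiplier bootstrap. We also prove the underlying identification result without a global univalence theorem, using the fact that two distinct lines meet at most once.
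\end{abstract}

\section{Introduction}

Wages are recorded only for people who work, so the observed wage distribution can differ from the distribution of wage offers. \citet{heckman} corrected for this difference in a Gaussian model. \citet{cfl} (CFL) let the parameters of that model vary with the wage level, and \citet{fh} (FH) let them vary with hours of work as well. The main result of FH, their Theorem 2, is a functional central limit theorem (FCLT) for a three-step estimator of the local dependence between hours and wages.

This paper gives a simpler proof of that theorem. FH regard the estimator as a functional of the whole score process. They differentiate the population score in the parameters and in both thresholds, away from the true value. They use these formulas and a lemma of CFL to invoke the Hadamard differentiability of the $Z$-map from \citet{cfm}, and conclude by the functional delta method.

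We use none of these ingredients. Every step of the estimator is a multinomial likelihood, in which the thresholds determine the cells and the parameters determine the fitted probabilities. The fitted probabilities add up to one. Differentiating this identity shows that they determine the parameter, which is therefore continuous in the thresholds. Taking expectations shows that the likelihood ratio has mean one, which gives uniform consistency. What remains is the usual expansion of a first-order condition. The probabilistic inputs are a textbook uniform law of large numbers and the Donsker property of the scores at the true parameter.

We obtain every conclusion of the theorem, and its density conditions reduce to the absence of atoms. We make explicit one condition that FH use tacitly: the true probabilities inside the logarithms of the likelihood must be positive. We show that the theorem is false if this condition is dropped. Short proofs of the identification and bootstrap theorems of FH are also included, so that nothing depends on lemmas from FH or CFL.

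\paragraph*{Literature Review.}
FH model their proof on that of CFL for the two-step estimator, and we know of no other proof of their theorem. Our plan is the classical one of \citet{wald} and \citet{cramer}, with the steps stacked as in \citet[Section 6]{nm}. The closest general treatment is \citet{portier}, who carries out this plan uniformly over an index without differentiating in the index. His consistency theorem assumes a uniform law of large numbers for the criterion. Here the third-step criterion can be $-\infty$, because two fitted probabilities are differences that can turn negative. We deal with this by extending to negative $u$ the familiar bound $\log u\le 2(\sqrt u-1)$ \citep[proof of Lemma 5.35]{vdv}.

For identification with a binary instrument, FH, CFL and \citet[Section 3.1]{cfhw} all appeal to \citet{gn}. Our argument starts from the conditional probit formula that CFL (Section 2.3) use to interpret their exclusion restriction. The crossing property we exploit is the Gaussian case of the dependence ordering of \citet{hv}. \citet{chen} uses this ordering with a continuous treatment, where the conditional distribution is observed at two points. In our setting only its integrals over two intervals are observed, and we use the standard device of locating a zero in each interval.

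\paragraph*{Outline.}
Section \ref{sec:id} treats identification. Section \ref{sec:dr} describes the estimator and states the limit theorems, and Section \ref{sec:con} concludes. The supplementary material (SM) has two counterexamples and all the proofs. The proof of the main theorem is in SM \ref{app:aux}--\ref{app:fclt} and does not use Section \ref{sec:id}'s results. Theorems are numbered as in FH.

\section{Identification with a Binary Instrument}\label{sec:id}

\subsection{Local Gaussian Representation}

Let $S^*$ be a latent selection variable and $Y^*$ a latent outcome. The data reveal $S=\max(S^*,0)$, and they reveal $Y=Y^*$ when $S>0$. We set $Y=0$ otherwise. In this section $Z$ is a binary instrument. Write $\Phi,\phi$ for the standard normal distribution function and density, and $\Phi_2(\cdot,\cdot;r),\phi_2(\cdot,\cdot;r)$ for their bivariate versions with correlation $r$.

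For finite $a,b$, the map $r\mapsto\Phi_2(a,b;r)$ is continuous on $[-1,1]$, equals the two Fr\'echet bounds at the endpoints, and has derivative $\phi_2(a,b;r)>0$ in between \citep{plackett}. Put $\mu_z(s)=\Phi^{-1}(F_{S^*\mid Z}(s\mid z))$ and $\nu_z(y)=\Phi^{-1}(F_{Y^*\mid Z}(y\mid z))$. When both are finite, there is therefore exactly one $\rho_z(s,y)\in[-1,1]$ with
\[
F_{S^*,Y^*\mid Z}(s,y\mid z)=\Phi_2(\mu_z(s),\nu_z(y);\rho_z(s,y)).
\]
This is the representation of CFL, and $\rho_z(s,y)$ is called the sorting parameter. When either argument is infinite, every correlation fits and there is nothing to identify.

\subsection{Identification via Two Crossings}

\begin{assumption}[Exclusion Restrictions]\label{ass:excl}
Both values of $Z$ have positive probability, and there is an $s_0\ge0$ with
$0<\Pr(S>s_0\mid Z=0)<\Pr(S>s_0\mid Z=1)<1$.
For every $y$, neither $\nu_z(y)=\nu(y)$ nor $\rho_z(s_0,y)=\rho(s_0,y)$ depends on $z$.
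\end{assumption}

This restates Assumption 1 of FH. Let $m_z=\Phi^{-1}(\Pr(S>s_0\mid Z=z))$ and $c_z=\Pr(S>s_0,Y\le y\mid Z=z)$. Then $m_0<m_1$ are finite, and $(\nu(y),\rho(s_0,y))$ solves
\begin{equation}\label{eq:system}
\Phi_2(m_z,\nu;-\rho)=c_z,\qquad z\in\{0,1\}.
\end{equation}

\begin{lem}[Two Crossings]\label{lem:cross}
If $0<c_1<\Phi(m_1)$, then \eqref{eq:system} has at most one solution in $[-\infty,\infty]\times[-1,1]$.
\end{lem}

At any other threshold $s\ge0$, the sorting parameter is a solution in $r$ of
\begin{multline}\label{eq:rho}
\Pr(S>s_0,Y\le y\mid Z=z)-\Pr(S>s,Y\le y\mid Z=z)\\
=\Phi_2(\mu_z(s),\nu(y);r)-\Phi_2(\mu_z(s_0),\nu(y);\rho(s_0,y)).
\end{multline}

\begin{thm}[Identification]\label{thm:id}
Let Assumption \ref{ass:excl} hold, let $0\le s\ne s_0$, and let $\mu_z(s)$ and $\nu(y)$ be finite. Then $\rho_z(s,y)$ is the only solution of \eqref{eq:rho}. It is point identified, except possibly when both $s<s_0$ and $c_1\in\{0,\Phi(m_1)\}$.
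\end{thm}

The exception cannot occur in the leading case $s_0=0$. FH do not list it, but SM \ref{app:ex1} shows that it is needed.

\section{Distribution Regression as a Sequence of Multinomial Likelihoods}\label{sec:dr}

\subsection{Model}

Now let $Z=(X,Z_1)$ collect covariates $X$ and instruments $Z_1$, and take $s_0=0$, as FH do for estimation. Their model is
\begin{equation}\label{eq:model}
F_{S^*,Y^*\mid Z}(s,y\mid z)=\Phi_2(-z'\mu_s,-x'\nu_y;g(z'\rho_{sy})),
\end{equation}
where the last index is $x'\rho_{0y}$ at $s=0$. The known link $g:\mathbb R\to(-1,1)$, for example $\tanh$, is twice continuously differentiable, as their Hessian formulas require.

Let $t=(s,y)$ range over $\mT=\mS\times\mY$, with $\mS\subset[0,\infty)$. The true parameter at $t$ has four blocks,
\[
\xi_t=(\beta_{0t},\beta_{1t},\beta_{2t},\beta_{3t})=(\mu_0,\mu_s,\theta_y,\rho_{sy}),\qquad \theta_y=(\nu_y,\rho_{0y}).
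\]
We write $\eta_t$ for the first three blocks and $\rho_t$ for the last. A generic value is $\xi=(\beta_0,\beta_1,\beta_2,\beta_3)$, with $\beta_2=(\nu,r)$. It ranges over a product of compact sets $\Xi=\Xi_0\times\dots\times\Xi_3$.

\subsection{Estimation}

Define
\[
q_0^\pm=\Phi_2(z'\beta_0,\pm x'\nu;\pm g(x'r)),\qquad
q_1^\pm=\Phi_2(z'\beta_1,\pm x'\nu;\pm g(z'\beta_3)).
\]
With each block $j$ we associate a partition of the sample space into cells.
\begin{center}
\begin{tabular}{cll}
\toprule
$j$ & Cells & Fitted probabilities\\
\midrule
0 & $\{S>0\}$, $\{S=0\}$ & $\Phi(z'\beta_0)$, $\Phi(-z'\beta_0)$\\[3pt]
1 & $\{S>s\}$, $\{S\le s\}$ & $\Phi(z'\beta_1)$, $\Phi(-z'\beta_1)$\\[3pt]
2 & $\{S>0,Y>y\}$, $\{S>0,Y\le y\}$, $\{S=0\}$ & $q_0^+$, $q_0^-$, $\Phi(-z'\beta_0)$\\[3pt]
3 & $\{S>s,Y>y\}$, $\{S>s,Y\le y\}$, & $q_1^+$, $q_1^-$,\\
  & $\{0<S\le s,Y>y\}$, $\{0<S\le s,Y\le y\}$, & $q_0^+-q_1^+$, $q_0^--q_1^-$,\\
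  & $\{S=0\}$ & $\Phi(-z'\beta_0)$\\
\bottomrule
\end{tabular}
\end{center}
Let $B_{jkt}$ be the indicator of the $k$th cell of partition $j$, and $p_{jk}(z,\xi)$ its fitted probability. The function $p_{jk}$ is twice continuously differentiable everywhere, and it involves neither $t$ nor the blocks after $j$. The model and the identity $\Phi_2(a,b;r)+\Phi_2(a,-b;-r)=\Phi(a)$ give
\begin{equation}\label{eq:key}
\Ep[B_{jkt}\mid Z]=p_{jk}(Z,\xi_t),\qquad\qquad \sum_k p_{jk}(z,\xi)=1\quad\text{for all }(z,\xi).
\end{equation}
All fitted probabilities are positive, except possibly the two differences $p_{33}$ and $p_{34}$.

Let $W=(S,Y,Z)$, and let $f_{jt}(W,\xi)=\sum_kB_{jkt}\,p_{jk}(Z,\xi)$ be the fitted probability of the observed cell. We write $\En$ for the sample average and set $\log u=-\infty$ for $u\le0$.

\begin{algorithm}[Estimator of FH]\label{alg:est}
For each $t\in\mT$ and $j=0,1,2,3$ in turn, let $\hat\beta_{jt}$ be any maximizer of $\En\log f_{jt}(W,\xi)$ over $\beta_j\in\Xi_j$, with the earlier blocks fixed at their estimates. Call the result $\hat\xi_t=(\hat\eta_t,\hat\rho_t)$.
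\end{algorithm}

Maximizers exist by upper semicontinuity. Blocks 0 and 1 make up the first step of FH. In blocks 2 and 3, FH leave out the cell $\{S=0\}$. Its term does not involve the block being estimated, so keeping it changes neither the estimator nor the score.

\subsection{Uniform Inference}

Stack the four scores, and define their expected derivative, by
\[
\varphi_t(W,\xi)=\big(\partial_{\beta_j}\log f_{jt}(W,\xi)\big)_{j=0}^3,\qquad J_t=\Ep[\partial_{\xi'}\varphi_t(W,\xi_t)].
\]
The matrix $J_t$ is block lower triangular. Denote its diagonal blocks by $H_{jt}$ and its last block row by $(J_{3t},H_{3t})$. Let $S_{3t}$ be the last block of $\En\varphi_t(W,\xi_t)$, and $\psi_t$ the last block of $-J_t^{-1}\varphi_t(W,\xi_t)$. Define $\hat\psi_t$ in the same way from $\hat\xi_t$ and $\hat J_t=\En\partial_{\xi'}\varphi_t(W,\hat\xi_t)$. The variance function and variance estimator of FH are $\Sigma_\rho(t)=\Ep[\psi_t\psi_t']$ and $\hat\Sigma_\rho(t)=\En[\hat\psi_t\hat\psi_t']$.

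\begin{assumption}[Model and Sampling]\label{ass:fclt}
(1) The observations are i.i.d.\ copies of $W$.
(2) The support $\mZ$ of $Z$ is compact.
(3) Model \eqref{eq:model} holds, and its log-likelihood is defined at the truth: $p_{3k}(z,\xi_t)>0$ for all $k$, $z\in\mZ$ and $t\in\mT$.
(4) The set $\mS$ is finite, or is compact and contains no atom of $S^*$. The same holds for $\mY$ and $Y^*$.
(5) For each $t$ and $j$, with the earlier blocks at their true values, $\beta_{jt}$ is the only solution in $\Xi_j$ of $\Ep[\partial_{\beta_j}\log f_{jt}(W,\xi)]=0$. It is interior to $\Xi_j$, and $H_{jt}$ is nonsingular.
\end{assumption}

\begin{thm}[FCLT for $\hat\rho_t$]\label{thm:fclt}
Under Assumption \ref{ass:fclt}, uniformly in $t\in\mT$,
\[
\sqrt n(\hat\rho_t-\rho_t)=-H_{3t}^{-1}\sqrt n\,\big(S_{3t}+J_{3t}(\hat\eta_t-\eta_t)\big)+o_P(1).
\]
This process converges weakly in $\ell^\infty(\mT)^{d_\rho}$ to a centered Gaussian process $Z_\rho$ with uniformly continuous paths and covariance $\Ep[Z_\rho(t)Z_\rho(\tilde t)']=\Ep[\psi_t\psi_{\tilde t}']$. Moreover,
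$\sup_{t\in\mT}\|\hat\Sigma_\rho(t)-\Sigma_\rho(t)\|\to_P0$.
\end{thm}

Closed forms for $S_{3t}$, $H_{3t}$ and $J_{3t}$ are in SM \ref{app:var}. The proof does not use them.

\begin{remark}[Comparison with Assumption 2 of FH]
In place of (4), FH assume bounded and uniformly continuous conditional densities on compact intervals. In (5), we read their score equations in the order in which the algorithm solves them, and include the probit at $s=0$, as their proof does. They also assume uniform eigenvalue bounds on the Hessians and on $\Sigma_\rho$, which Theorem \ref{thm:fclt} does not need.
\end{remark}

\begin{remark}[Positive Cells]
FH do not list the positivity in (3), but they rely on it. Their formula for $H_{3t}$ divides by these probabilities, and their proof bounds the score, which has the same denominators, by a multiple of $\|Z\|$. For a link with $\dot g>0$, positivity also follows as soon as the logarithms in their third step are a.s.\ defined for $\beta_3$ near $\rho_t$. In that case $p_{3k}(z,\eta_t,\beta_3)\ge0$ on $\mZ$ by continuity, so a zero at $\beta_3=\rho_t$ would be a local minimum. But the gradient of $p_{33}$ and $p_{34}$ in $\beta_3$ is $\pm\phi_2\,\dot g\,z$, and $z\neq0$ because \eqref{eq:model} is not a distribution function at $z=0$. SM \ref{app:ex2} shows that the FCLT can fail without positivity.
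\end{remark}

For the multiplier bootstrap, draw i.i.d.\ standard normal variables $\omega_i$ independently of the data, and set $\hat\rho_t^b=\hat\rho_t+\En[(\omega-\En\omega)\hat\psi_t]$. Fix a vector $c\ne0$, a finite grid $\mT_0\subset\mT$ and a level $p\in(0,1)$. Let $\hat\sigma_t^2=c'\hat\Sigma_\rho(t)c$, and let $cv(p)$ be the $p$-quantile, given the data, of $\max_{t\in\mT_0}\sqrt n|c'(\hat\rho^b_t-\hat\rho_t)|/\hat\sigma_t$. The symbol $\leadsto_P$ means that the conditional law given the data converges in probability in the bounded Lipschitz metric.

\begin{thm}[Multiplier Bootstrap]\label{thm:boot}
Under Assumption \ref{ass:fclt}, $\sqrt n(\hat\rho^b_t-\hat\rho_t)\leadsto_PZ_\rho$ in $\ell^\infty(\mT)^{d_\rho}$. If $\Sigma_\rho(t)$ is nonsingular on $\mT_0$, the band $c'\hat\rho_t\pm cv(p)\hat\sigma_t/\sqrt n$ covers $c'\rho_t$ simultaneously on $\mT_0$ with probability tending to $p$.
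\end{thm}

\section{Conclusion}\label{sec:con}

The limit theory of FH follows from ordinary likelihood arguments once each step is written as a multinomial model. Compactness and continuity supply the uniformity in the thresholds, so smoothness in the thresholds is not needed. The proof of the FCLT uses the Gaussian form of the model only through \eqref{eq:key} and the smoothness and positivity of the cell probabilities.

\newpage
\appendix
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\section{Supplements to Sections \ref{sec:id} and \ref{sec:dr}}

These two examples justify the wording of the statements. No proof depends on them.

\subsection{The Exception in Theorem \ref{thm:id}}\label{app:ex1}

Take $s_0>0$ and $S^*\mid Z=z\sim N(z,1)$. Let $Y^*\in\{0,1\}$ equal 1 whenever $S^*>s_0$. For both values of $z$, give the events $\{Y^*=0,\,0<S^*\le s_0\}$ and $\{Y^*=0,\,S^*\le0\}$ small conditional probabilities $\alpha>0$ and $\gamma\ge0$. Assumption \ref{ass:excl} holds with $\rho(s_0,y)=1$. Changing $\gamma$ leaves the law of the data unchanged, yet $\rho_z(0,0)=-1$ if and only if $\gamma=0$.

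\subsection{Failure of the FCLT with an Empty Cell}\label{app:ex2}

Let $g=\tanh$, $X=1$, $\mS=[1,2]$ and $\mY=[-1,1]$. Let $Z_1\in\{0,1\}$ be a fair coin, and let $Y^*\sim N(0,1)$ be independent of $(S^*,Z)$. In the group $Z_1=0$, take $S^*\sim N(0,1)$. In the group $Z_1=1$, give $S^*$ a bounded, uniformly continuous density that vanishes exactly on $[0,1]$ and has mass $3/4$ on $(1,\infty)$. Model \eqref{eq:model} holds with $\nu_y=-y$ and $\rho\equiv0$. Positivity fails only in group 1 at $s=1$.

\emph{The remaining conditions of FH hold.} Consider the map from $\xi$ to the eight values of $\Phi(z'\beta_0)$, $\Phi(z'\beta_1)$, $q_0^+$ and $q_1^+$ in the two groups. Its Jacobian is block triangular with nonsingular diagonal blocks. This is clear except for block 2. There, in the coordinates $(a,b)$ of SM \ref{app:id}, a null vector would give a nonzero affine function of $v$ that integrates to zero against $\phi(a+bv)\phi(v)$ on two disjoint intervals, which is impossible. Where it is finite, each expected criterion is strictly concave in its own two probabilities, with Hessian at most $-I/2$ at the truth. Hence the score equations have unique solutions (by Lemma \ref{lem:cross} for block 2), and the $H_{jt}$ are uniformly nonsingular.

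At a fixed $t$, matching the eight probabilities to their sample frequencies solves the score equations. By implicit differentiation, $\Sigma_\rho(t)$ is the delta-method variance of this exact fit, so it is continuous in $t$. It is nonsingular for $s>1$, where every cell has positive probability. At $s=1$ there remain six distinct frequencies, with nonsingular covariance. They are a smooth reparametrization of $\hat\mu_0$, $\hat\theta_y$ and the group 0 indices $z'\hat\mu_s$ and $z'\hat\rho_t$, while the group 1 index $z'\hat\rho_t$ equals $\hat\rho_{0y}$. So $\Sigma_\rho$ is nonsingular there too, and hence uniformly on $\mT$.

\emph{The conclusion fails.} Take $y=0$. Let $n_1$ be the size of group 1 and $s_n$ its smallest positive $S_i$, so that $s_n\to_P1$. With probability tending to $1/2$, that observation has $Y_i\le0$ and blocks 0--2 match their frequencies exactly. Let $N_+$ and $N_-$ count the other selected members of group 1 with $Y>0$ and $Y\le0$. Writing $n_1q_1^+=N_++d$, the contribution of group 1 to the last log-likelihood at $s_n$ is, up to a constant,
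\[
N_+\log(N_++d)+N_-\log(N_--d)+\log(1+d).
\]
Its maximizer satisfies $d(1+d)=(N_++d)(N_--d)/(N_++N_-)$, so $d$ is of exact order $\sqrt n$. Together with the exact fit in group 0, it gives a consistent value of $\beta_3$, which is thus feasible with probability tending to one. On the other hand, $d=0$ gives a group 1 index within $O_P(1/n)$ of its estimate at $s=1$, since only one member of the group has changed cells. Therefore $\sqrt n(\hat\rho_{(s_n,0)}-\hat\rho_{(1,0)})$ does not tend to zero in probability. This rules out a weak limit with continuous paths.

\section{Proofs}

\subsection{Proofs of Lemma \ref{lem:cross} and Theorem \ref{thm:id}}\label{app:id}

\begin{proof}[Proof of Lemma \ref{lem:cross}]
The condition on $c_1$ makes $\nu$ finite. Conditioning on the first normal coordinate gives
\[
\Phi_2(m,\nu;-\rho)=\int_{-\infty}^m h(v)\phi(v)\,\dd v,\qquad h(v)=\Phi(a+bv),\qquad (a,b)=\frac{(\nu,\rho)}{\sqrt{1-\rho^2}},
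\]
with $h(v)=1(\nu+\rho v\ge0)$ instead when $|\rho|=1$. If two solutions give $h$ and $\tilde h$, then $(h-\tilde h)\phi$ integrates to zero on both $(-\infty,m_0)$ and $(m_0,m_1)$.

Suppose both correlations lie in $(-1,1)$. Then $h-\tilde h$ is continuous, so it vanishes somewhere in each interval. The lines $a+bv$ and $\tilde a+\tilde bv$ meet twice and hence coincide. Since $(\nu,\rho)=(a,b)/\sqrt{1+b^2}$, the solutions are equal.

Suppose instead that $|\rho|=1$. Then $h$ is identically 0 or 1 on one of the intervals. So is $\tilde h$, almost everywhere, and hence $|\tilde\rho|=1$. Both step functions jump below $m_1$, by the condition on $c_1$. The direction of the jump is then determined by which interval has the larger $\phi$-weighted average, and its location is determined by $c_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:id}]
The right side of \eqref{eq:rho} is strictly increasing in $r$, which gives uniqueness. The left side and the functions $\mu_z$ on $[0,\infty)$ are observable. If $0<c_1<\Phi(m_1)$, Lemma \ref{lem:cross} identifies the remaining inputs $\nu(y)$ and $\rho(s_0,y)$.

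Now let $s>s_0$. If $c_1=0$, then $c_0=0$ by the integral formula, so $\Pr(S^*>s,Y^*\le y\mid Z=z)=0$. The upper Fr\'echet bound is attained, and $\rho_z(s,y)=1$. If $c_1=\Phi(m_1)$, then likewise $\Pr(S^*>s,Y^*>y\mid Z=z)=0$, and $\rho_z(s,y)=-1$.
\end{proof}

\subsection{Notation and Standard Results for Theorems \ref{thm:fclt} and \ref{thm:boot}}\label{app:aux}

All $o_P$ and $O_P$ terms are uniform in $t\in\mT$, with outer probability where needed. We use three textbook results, the last only for the bootstrap.

\begin{itemize}
\item[(R1)] \citep[Lemma 2.4]{nm} Let the data be i.i.d.\ and $\mathcal K$ a compact subset of a Euclidean space. Suppose $a(W,\kappa)$ is continuous at each $\kappa\in\mathcal K$ with probability one, and is dominated by an integrable function of $W$. Then $\Ep\,a(W,\kappa)$ is continuous and $\sup_\kappa\|\En a(W,\kappa)-\Ep\,a(W,\kappa)\|\to_P0$.

\item[(R2)] \citep[Examples 19.6, 19.7, 19.20 and Lemma 18.15]{vdv} Indicators of half-lines form a Donsker class. So does a uniformly bounded family that is uniformly Lipschitz in a bounded Euclidean parameter. Sums and products of uniformly bounded Donsker classes are Donsker. The Gaussian limit over a Donsker class has paths that are uniformly continuous for the $L^2$ distance.

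\item[(R3)] \citep[Theorems 2.9.2 and 2.9.6]{vw} For $f$ ranging over a Donsker class of mean-zero functions, $\sqrt n\,\En[\omega f]$ has the same weak limit as $\sqrt n\,\En f$, both unconditionally and in the sense of $\leadsto_P$.
\end{itemize}

Let $B_t$ be the vector of all the indicators $B_{jkt}$. By Assumption \ref{ass:fclt}(4), it is continuous at each $t\in\mT$ with probability one. Thus (R1) applies to any function $h(B_t,Z,t,\xi)$, with $(t,\xi)$ in a compact set, such that $h$ is continuous in its last three arguments.

\subsection{Proof of Theorem \ref{thm:fclt}}\label{app:fclt}

\begin{step}[Continuity of the Parameter]
We first show that, for $\xi\in\Xi$,
\begin{equation}\label{eq:inj}
p_{lk}(Z,\xi)=p_{lk}(Z,\xi_t)\ \text{ a.s.\ for all $l\le j$ and all $k$}\quad\Longrightarrow\quad\beta_j=\beta_{jt}.
\end{equation}
By induction on $j$, the earlier blocks equal their true values. By \eqref{eq:key},
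\[
\Ep[\partial_{\beta_j}\log f_{jt}(W,\xi)\mid Z]=\sum_k\frac{p_{jk}(Z,\xi_t)}{p_{jk}(Z,\xi)}\,\partial_{\beta_j}p_{jk}(Z,\xi)=\partial_{\beta_j}\sum_kp_{jk}(Z,\xi)=0,
\]
so Assumption \ref{ass:fclt}(5) gives \eqref{eq:inj}.

Suppose $t_m\to t$ and $\xi_{t_m}\to\xi$. Dominated convergence in $\Ep[B_{jkt_m}\mid Z]=p_{jk}(Z,\xi_{t_m})$ gives $p_{jk}(Z,\xi_t)=p_{jk}(Z,\xi)$ a.s., so $\xi=\xi_t$ by \eqref{eq:inj}. As $\Xi$ is compact, $t\mapsto\xi_t$ is continuous. By compactness again, there is a $\delta>0$ such that on the compact set
\[
\mN=\{(t,\xi):t\in\mT,\ \|\xi-\xi_t\|\le\delta\},
\]
the point $\xi$ is interior to $\Xi$ and $p_{jk}(z,\xi)\ge\delta$ for all $j$, $k$ and $z\in\mZ$.
\end{step}

\begin{step}[Uniform Consistency]
With $u_+=\max(u,0)$, every real $u$ satisfies
\[
\log u\le\lambda(u):=u-1-(\sqrt{u_+}-1)^2,
\]
because $\lambda(u)=2(\sqrt u-1)$ when $u>0$. The likelihood ratio $R_{jt}(\xi)=f_{jt}(W,\xi)/f_{jt}(W,\xi_t)$ may be negative, but it has mean one by \eqref{eq:key}. Hence
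\[
\Ep\,\lambda(R_{jt}(\xi))=-d_j(t,\xi),\qquad d_j(t,\xi):=\Ep\Big[\big(\sqrt{R_{jt}(\xi)_+}-1\big)^2\Big]\ge0.
\]
Since the true cell probabilities are positive, $d_j(t,\xi)=0$ only if $p_{jk}(Z,\xi)=p_{jk}(Z,\xi_t)$ a.s.\ for all $k$. By Step 1, (R1) applies to $\lambda(R_{jt}(\xi))$ on all of $\mT\times\Xi$.

We prove by induction on $j$ that $d_j(t,\hat\xi_t)=o_P(1)$ and $\hat\beta_{jt}-\beta_{jt}=o_P(1)$. Let $\tilde\xi_t$ agree with $\hat\xi_t$ before block $j$ and with $\xi_t$ from block $j$ on. Then $\tilde\xi_t-\xi_t=o_P(1)$, so $R_{jt}(\tilde\xi_t)=1+o_P(1)$ uniformly over the observations. As $\hat\beta_{jt}$ is a maximizer,
\[
o_P(1)=\En\log R_{jt}(\tilde\xi_t)\le\En\log R_{jt}(\hat\xi_t)\le\En\lambda(R_{jt}(\hat\xi_t))=-d_j(t,\hat\xi_t)+o_P(1).
\]
This is the first claim. By \eqref{eq:inj}, the continuous function $d_0+\dots+d_j$ is positive on the compact set $\{(t,\xi)\in\mT\times\Xi:\|\beta_j-\beta_{jt}\|\ge\epsilon\}$, for any $\epsilon>0$. It is therefore bounded away from zero there, and the second claim follows.
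\end{step}

\begin{step}[Score at the True Parameter]
The score $\varphi_t(W,\xi_t)$ has mean zero, and its $j$th block is
\[
\sum_kB_{jkt}\,\frac{\partial_{\beta_j}p_{jk}(Z,\xi_t)}{p_{jk}(Z,\xi_t)}.
\]
Each $B_{jkt}$ is a product of indicators of half-lines. Each fraction has denominator at least $\delta$, so it is a bounded Lipschitz function of the value $\xi_t$, uniformly on $\mZ$. By (R2), $\sqrt n\,\En\varphi_t(W,\xi_t)$ converges weakly to a tight centered Gaussian process $G_t$ with the covariance of the score. The map $t\mapsto\varphi_t(W,\xi_t)$ is continuous in $L^2$, by Step 1 and dominated convergence. Hence the paths of $G$ are continuous on the compact set $\mT$, and so uniformly continuous.
\end{step}

\begin{step}[Taylor Expansion]
By Step 2, with probability tending to one, $(t,\hat\xi_t)\in\mN$ for every $t$. The first-order conditions then hold, and
\[
0=\En\varphi_t(W,\hat\xi_t)=\En\varphi_t(W,\xi_t)+\bar J_t(\hat\xi_t-\xi_t),\qquad
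\bar J_t=\int_0^1\En\partial_{\xi'}\varphi_t\big(W,\xi_t+u(\hat\xi_t-\xi_t)\big)\,\dd u.
\]
By (R1) on $\mN$ and Step 2, $J_t$ is continuous and $\bar J_t=J_t+o_P(1)$. The matrix $J_t$ is block triangular with nonsingular diagonal blocks, so $J_t^{-1}$ exists and is continuous and bounded on $\mT$. Step 3 now gives
\begin{equation}\label{eq:lin}
\sqrt n(\hat\xi_t-\xi_t)=-J_t^{-1}\sqrt n\,\En\varphi_t(W,\xi_t)+o_P(1)\leadsto-J_t^{-1}G_t.
\end{equation}
The last block of the limit is $Z_\rho$. Multiplying the equality by $J_t$ and reading the last block row gives
\[
J_{3t}\sqrt n(\hat\eta_t-\eta_t)+H_{3t}\sqrt n(\hat\rho_t-\rho_t)=-\sqrt n\,S_{3t}+o_P(1),
\]
which is the stated expansion. Finally, (R1) on $\mN$ and Step 2 also give $\hat J_t=J_t+o_P(1)$ and $\En[(\varphi_t\varphi_t')(W,\hat\xi_t)]=\Ep[(\varphi_t\varphi_t')(W,\xi_t)]+o_P(1)$. Therefore $\hat\Sigma_\rho(t)=\Sigma_\rho(t)+o_P(1)$. \qed
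\end{step}

\subsection{Proof of Theorem \ref{thm:boot}}

On the event of Step 4 we have $\En\hat\psi_t=0$, so centering the multipliers has no effect. Repeat the expansion of that step with $\omega\varphi_t$ in place of $\varphi_t$. The derivative now has mean zero, so its sample average is $o_P(1)$ uniformly on $\mN$, by (R1) applied to $(W,\omega)$. Since $\sqrt n(\hat\xi_t-\xi_t)=O_P(1)$ by \eqref{eq:lin}, and $\sqrt n\,\En[\omega\varphi_t(W,\xi_t)]=O_P(1)$ by (R3),
\[
-\hat J_t^{-1}\sqrt n\,\En[\omega\varphi_t(W,\hat\xi_t)]=-J_t^{-1}\sqrt n\,\En[\omega\varphi_t(W,\xi_t)]+o_P(1).
\]
By Markov's inequality, the remainder is also negligible conditionally on the data, in probability. By (R3), the leading term $\leadsto_P-J_t^{-1}G_t$. The last block gives the first claim.

Since $\hat\Sigma_\rho$ is consistent, the statistic $T_n=\max_{t\in\mT_0}\sqrt n|c'(\hat\rho_t-\rho_t)|/\hat\sigma_t$ and its bootstrap version have the same limit. This limit is a maximum of finitely many absolute standard normal variables, so its distribution function $F$ is continuous. Hence $F(cv(p))\to_Pp$, while $F(T_n)$ is asymptotically uniform. It follows that $\Pr(T_n\le cv(p))\to p$. \qed

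\subsection{Analytical Expressions}\label{app:var}

By \eqref{eq:key}, the second derivatives of the $p_{jk}$ sum to zero over $k$. So the $j$th block row of $J_t$ is $-\Ep\sum_k(\partial_{\beta_j}p_{jk})(\partial_{\xi'}p_{jk})/p_{jk}$, evaluated at $(Z,\xi_t)$. For $k\le4$, put $A_k=p_{3k}(Z,\xi_t)$. Its gradient in $\beta_3$ is $e_kwZ$, where $(e_1,\dots,e_4)=(1,-1,-1,1)$ and $w=\phi_2(Z'\mu_s,X'\nu_y;g(Z'\rho_t))\,\dot g(Z'\rho_t)$. Therefore
\begin{gather*}
S_{3t}=\En\Big[wZ\sum_{k=1}^4\frac{e_kB_{3kt}}{A_k}\Big],\qquad
H_{3t}=-\Ep\Big[w^2ZZ'\sum_{k=1}^4\frac1{A_k}\Big],\\
J_{3t}=-\Ep\Big[wZ\sum_{k=1}^4\frac{e_k\,\partial_{\eta'}A_k}{A_k}\Big],
\end{gather*}
in agreement with the expressions of FH.

\end{document}
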